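# A Converse to the Error Budget Theorem for Optimistic Agents: True for Analytic Classes, Undecidable in General

Claude

*Autonomous unpublished manuscript*

## Abstract

Sunehag and Hutter (2014) showed that, in a countable class of deterministic environments, an optimistic agent can bring its number of errors within any prescribed unbounded budget infinitely often. We ask how far countability can be relaxed when the action, observation and reward sets are finite. We prove a lower bound for every analytic class, and hence every Borel class. Unless the class is a countable union of classes with finite error bounds, there is one budget that every agent eventually stays above in some environment. A probabilistic version covers stochastic environments and agents. For analytic classes of deterministic contextual bandits in which rewards must also be predicted, it follows that optimism over countably many laws meets every budget whenever deterministic agents can. Without analyticity, the lower bound is independent of ZFC. It holds in Laver's model, and for deterministic bit prediction it is equivalent to Borel's conjecture. We also construct one explicit $G_\delta$ class whose learnability within every budget by deterministic agents is independent of ZFC.

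**Keywords:** Optimism, Reinforcement Learning, Lower Bounds, Strong Measure Zero, Independence

## Introduction

An agent with infinitely many hypotheses may have to test them forever, but it can do so rarely. The dual process agents of Sunehag and Hutter (2014) exploit this. One system releases hypotheses from a countable list, and the other acts optimistically on those not yet contradicted. Their Theorem 11, which we call the *budget theorem*, treats deterministic environments with discount factor zero. For any nondecreasing $N(t)\to\infty$, it provides an agent whose number of errors by time $t$ is at most $N(t)$ plus a constant, for infinitely many $t$. They also explain how to make the bound hold at all times.

The extensions they propose, to countably many laws and to separable classes, follow the same plan. The class is cut into countably many pieces, each with a finite error bound. Bounds for such pieces were obtained by Sunehag and Hutter (2012) and Lattimore et al. (2013), and the framework is developed further in Sunehag and Hutter (2015). Countability also underlies the asymptotic guarantees of Lattimore and Hutter (2011) and Leike et al. (2016). We know of no earlier result on whether a different method could meet every budget on classes that cannot be cut up in this way.

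We show that no method can do so on an analytic class (Theorem 6). For arbitrary classes the question is undecidable (Corollary 15). On one side, optimistic agents meet every budget on every deterministic class of strong measure zero, provided the accuracy parameter is positive or the discount factor is zero. Under the continuum hypothesis this goes beyond all countable decompositions. On the other side, our lower bound holds for every class in the model of Laver (1976). Even for a single explicit $G_\delta$ class, the conclusion of the budget theorem can be undecidable (Theorem 17). All independence statements assume that ZFC is consistent.

Countable decompositions are familiar from nonuniform learning (Benedek and Itai, 1994) and from prediction with finitely many errors (Wu and Santhanam, 2021; Lu, 2024). There, one learner has a finite cost on each hypothesis, and the hypotheses can be sorted by that cost. Here there is a different agent for each of uncountably many budgets, and each may err infinitely often. Learning problems sensitive to set theory were found by Ben-David et al. (2019) and Pestov (2020). Their learners act on uncountable domains, whereas our agents are functions on finite strings. The tools we borrow are credited where they are used.

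**Outline.** After fixing notation, we define learning within every budget and prove the lower bound. We then apply it to laws. Next we treat arbitrary classes, and finally we construct the explicit example.

**General Reinforcement Learning.** Fix finite sets $\mathcal A$, $\mathcal O$ and $\mathcal R\subset[0,1]$, and a discount factor $0\le\gamma<1$. A history is a string $h_t=a_1o_1r_1\dots a_to_tr_t$. An environment $\mu$ assigns a distribution on $\mathcal O\times\mathcal R$ to every history and action. An agent $\pi$ assigns a distribution on $\mathcal A$ to every history. Either is deterministic if all its distributions are point masses. We write $P^\pi_\mu$ for the law of the interaction, $V^\pi_\mu(h)$ for the expected discounted reward after $h$, and $V^*_\mu(h)=\max_\pi V^\pi_\mu(h)$.

Under pointwise convergence, the environments form a compact metrizable space, and so do the agents. Let $\Pi$ be either the space of all agents or its closed subspace of deterministic agents. A nonempty class is *analytic* if it is a continuous image of $\mathbb N^{\mathbb N}$. This includes every Borel class and every Borel measurable family indexed by a Borel set of real parameters (Kechris, 1995).

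**Optimistic agents.** A hypothesis generating function $g$ assigns a finite class $g(h)$ of environments to each history. The optimistic agent takes the first action of a deterministic policy maximizing $\max_{\nu\in g(h)}V_\nu^\pi(h)$. It takes a fixed action if $g(h)$ is empty. For deterministic environments, $g$ obeys *Epicurus' principle* if it removes a hypothesis only when that hypothesis is contradicted.

## Learning Within Every Budget

Fix an accuracy $\varepsilon\ge0$ and a tolerance $0\le\delta<1$. The tolerance plays no role when agent and environment are both deterministic.

**Definition 1 (Errors).** The number of errors in the first $t\le\infty$ steps is
$$m_t=\big|\{0\le i<t: V_\mu^\pi(h_i)<V_\mu^*(h_i)-\varepsilon\}\big|.$$
For $t,k\in\mathbb N$, let
$$W_{t,k}=\{(\mu,\pi):P^\pi_\mu(m_t>k)>\delta\}.$$

For deterministic agents and $\gamma=0$, this is the error count of the budget theorem. For $\gamma>0$ it is the usual count in sample complexity bounds. Our general lower bounds use only the following properties.

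**Lemma 2.** *The sets $W_{t,k}$ are open and increase with $t$. Their union over $t$ is $\{(\mu,\pi):P^\pi_\mu(m_\infty>k)>\delta\}$.*

*Proof.* Both $V_\mu^\pi(h)$ and $V^*_\mu(h)$ are uniform limits of continuous finite-horizon values, so they are continuous in $(\mu,\pi)$. For each fixed $h_t$, the condition $m_t>k$ is therefore open. The probability of $h_t$ is continuous. Hence $P^\pi_\mu(m_t>k)$ is a finite sum of lower semicontinuous functions, and $W_{t,k}$ is open. The remaining claims hold because the events $\{m_t>k\}$ increase to $\{m_\infty>k\}$. □

**Definition 3 (Budget learnable, countably bounded).** A *budget* is a nondecreasing unbounded function $N:\mathbb N\to\mathbb N$. An agent *meets $N$ in $\mu$* if
$$P^\pi_\mu(m_t>N(t))\le\delta\quad\text{for infinitely many }t.$$
A class $\mathcal M$ is *budget learnable* if, for every budget $N$, some $\pi\in\Pi$ meets $N$ in every $\mu\in\mathcal M$.

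A class has a *finite error bound* if, for some $\pi\in\Pi$ and $k\in\mathbb N$, it is contained in
$$F(\pi,k)=\{\mu:P^\pi_\mu(m_\infty>k)\le\delta\}.$$
It is *countably bounded* if it is a countable union of classes with finite error bounds.

Allowing an additive constant that depends on $\mu$ would not change budget learnability, since one can use the agent for $\lfloor N/2\rfloor$. Thus the budget theorem shows that countable deterministic classes are budget learnable when $\gamma=0$. We ask for success only infinitely often, so our lower bounds also rule out guarantees that hold at all times.

The next two examples are used repeatedly. In both, agents are deterministic, $\mathcal A=\mathcal R=\{0,1\}$ and $\varepsilon<1$.

**Example 4 (Bit prediction).** For $x\in\{0,1\}^{\mathbb N}$, the environment $\beta_x$ has a constant observation and pays 1 at step $t$ exactly when $a_t=x_t$. Every wrong guess is an error. Write $\mathcal M_X=\{\beta_x:x\in X\}$. For a fixed agent, the set of times of wrong guesses determines $x$. Each agent therefore makes finitely many errors in only countably many $\beta_x$. It follows that $\mathcal M_X$ is countably bounded if and only if $X$ is countable.

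**Example 5 (Missed rewards).** Let $\gamma=0$ and $\mathcal O=\{0,1\}$. For binary sequences $p,x,w$, define an environment $\nu_{p,x,w}$ whose outputs depend only on the actions taken.

- While the actions follow $p$, the observation and the reward are 0.
- If the first departure from $p$ occurs at step $t$, that step has observation 1 and reward $x_t$.
- Afterwards all rewards are 0, and the observations spell out $w$.

Let $p(\pi)$ be the action sequence that $\pi$ produces when it sees only zeros. If $p\ne p(\pi)$, the agent eventually departs from $p$ and makes finitely many errors. If $p=p(\pi)$, then
$$m_t=x_1+\dots+x_t.\tag{1}$$

## Error Analysis

Suppose a class is not countably bounded. Then each agent can be forced to make more than $k$ errors on a subclass that is still not countably bounded. Compactness of $\Pi$ gives a deadline for this which does not depend on the agent. Repeating the step produces a budget. The tree construction follows the pattern of covering theorems for analytic sets (Solecki, 1994; Kechris, 1995).

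**Theorem 6 (Lower bound).** *Let $\mathcal M$ be an analytic class of possibly stochastic environments that is not countably bounded. There are a budget $N$, a time $t_0$ and a compact $\mathcal K\subseteq\mathcal M$ such that, for every $\pi\in\Pi$, some $\mu\in\mathcal K$ satisfies*
$$P^\pi_\mu(m_t>N(t))>\delta\quad\text{for all }t\ge t_0.$$
*In particular, every budget learnable analytic class is countably bounded.*

*Proof.* Write $\mathcal M=\varphi(\mathbb N^{\mathbb N})$ with $\varphi$ continuous. For a finite sequence $s$, let $[s]$ be the set of its infinite extensions, and let $\mathcal M_s=\varphi([s])$. Call $s$ *large* if $\mathcal M_s$ is not countably bounded. The empty sequence is large.

We claim that, for each large $s$ and each $k$, there are a time $t$ and finitely many large proper extensions $s'$ of $s$ such that every $\pi\in\Pi$ satisfies
$$\mathcal M_{s'}\times\{\pi\}\subseteq W_{t,k}\tag{2}$$
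for one of them.

Fix $\pi$. The union of $F(\pi,k)$ and all the sets $\mathcal M_r$ with $r$ not large is countably bounded. So there is $z\in[s]$ with $\varphi(z)$ outside this union. Every prefix of $z$ is large, and $(\varphi(z),\pi)\in W_{t,k}$ for some $t$. By openness and continuity, there are a prefix $s'$ of $z$ properly extending $s$ and a neighborhood $U$ of $\pi$ with $\mathcal M_{s'}\times U\subseteq W_{t,k}$. Finitely many such neighborhoods cover $\Pi$. Taking the largest of their times proves the claim.

Let $S_0$ contain only the empty sequence. Given a finite set $S_k$ of large sequences, apply the claim with parameter $k$ to each member. Let $S_{k+1}$ collect the resulting extensions. Choose $t_k$ larger than all the resulting times and all earlier $t_j$. The set
$$Z=\bigcap_k\bigcup_{s\in S_k}[s]$$
is closed, and each coordinate takes finitely many values on it. Hence $Z$ and $\mathcal K=\varphi(Z)$ are compact.

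Put $N(t)=k$ for $t_k\le t<t_{k+1}$, and $N(t)=0$ for $t<t_0$. Given $\pi$, use (2) to choose successively extending sequences $s_k\in S_k$. Their union is mapped by $\varphi$ to some $\mu\in\mathcal K$ with $(\mu,\pi)\in W_{t_k,k}$ for every $k$. By monotonicity, $(\mu,\pi)\in W_{t,N(t)}$ for every $t\ge t_0$. □

**Remark 7 (Sharpness).** Take $\gamma=0$ and deterministic agents and environments.

The budget in Theorem 6 must depend on the class. In Example 4, let $X$ consist of all sequences that vanish outside a fixed infinite set of times. This set $X$ is compact and uncountable. If the times are sparse enough, always guessing 0 stays within any one prescribed budget.

Being countably bounded is not sufficient for learnability. Consider all $\nu_{p,x,w}$ with $x$ identically 1. In each of them one of the two constant agents makes no errors, but by (1) every agent has $m_t=t$ in one of them.

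The condition becomes sufficient if the bounds survive a late start. Suppose $\mathcal M=\bigcup_i\mathcal M_i$, and that $\pi_i$ makes at most $c_i(t)$ further errors when it takes over after any length-$t$ history in any $\mu\in\mathcal M_i$. Choose a sequence $(i_k)$ containing every index infinitely often. Run $\pi_{i_k}$ from time $s_k$ to time $s_{k+1}$, where $N(s_{k+1})\ge s_k+c_{i_k}(s_k)$. This agent meets $N$ throughout $\mathcal M$.

## Classes Solved by Laws

Laws, in the sense of Sunehag and Hutter (2014), are hypotheses that make only some predictions. We now give a setting in which optimism over countably many laws is as powerful as any deterministic method. Here $\gamma=\varepsilon=0$.

A *contextual environment* is given by observations $o_1,o_2,\dots$ and reward tables $\rho_1,\rho_2,\dots:\mathcal A\to\mathcal R$. Action $a$ at step $t$ produces $(o_t,\rho_t(a))$, whatever the earlier actions were.

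**Definition 8 (Claims and bid laws).** A *claiming agent* deterministically outputs an action and a predicted reward after each history. It *fails* at a step if the action is suboptimal or the prediction is wrong. Let $f_t$ count its failures in the first $t$ steps.

A *bid law* is a map $\lambda:\mathcal O^*\to\mathcal A\times\mathcal R$, which predicts the reward of one action. It is contradicted if that action is taken and pays a different reward. It *solves* a contextual environment if, for all $t$, the bid $(a,r)=\lambda(o_1\dots o_{t-1})$ satisfies $\rho_t(a)=r=\max_b\rho_t(b)$.

The agent of the budget theorem already controls failures. Once the truth is in its class, its optimistic action and reward can fail only when its hypotheses disagree about that reward.

Given a list of bid laws and a budget $N$, the *auction agent* considers at step $t$ the uncontradicted laws among the first $N(t)$. It adopts a bid with the highest reward, or a fixed bid if there are no such laws. Auctions of laws are suggested by Sunehag and Hutter (2014), and bids of this form are studied by Oesterheld et al. (2023).

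**Theorem 9 (Optimism over laws is complete).** *For an analytic class $\mathcal M$ of contextual environments, the following are equivalent.*

*(a) For every budget $N$, some claiming agent has $f_t\le N(t)$ infinitely often in every $\mu\in\mathcal M$.*

*(b) There are countably many bid laws such that each $\mu\in\mathcal M$ is solved by one of them.*

*(c) There is one list of bid laws such that, for every budget $N$ and every $\mu\in\mathcal M$, the auction agent has $f_t\le N(t)+C_{\mu,N}$ for all $t$, with $C_{\mu,N}$ finite.*

*Proof.* Assume (a). Claiming agents form a compact space. Among pairs of contextual environments and claiming agents, the sets $\{f_t>k\}$ are open and increase with $t$. The proof of Theorem 6 therefore applies with these sets in place of $W_{t,k}$. It gives countably many claiming agents such that, in each $\mu\in\mathcal M$, one of them fails finitely often.

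Define a law for each such agent $\pi$, each history $h$, and each list of bids with one entry per step of $h$. The law first makes the listed bids. It then simulates $\pi$ from $h$, supplying the observed contexts and the rewards that $\pi$ itself predicts, and copies its outputs. There are countably many such laws. Given $\mu$, take a $\pi$ that fails finitely often, its actual history $h$ through its last failure, and correct optimal bids for those steps. The simulation then coincides with the actual run of $\pi$, so the law solves $\mu$. This proves (b).

Assume (b). A law solving $\mu$ is admitted after finitely many steps and is never contradicted. From then on, the adopted prediction is at least the optimal reward. If it is correct, the action is optimal. Each later failure therefore removes an admitted law, and at most $N(t)$ laws are admitted by step $t$. This proves (c).

Finally, (c) applied to $\lfloor N/2\rfloor$ gives (a). □

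## Arbitrary Classes

### Classes of Strong Measure Zero

The budget theorem uses one list of hypotheses for all budgets. If the list may depend on the budget, it need not contain the truth. It is enough that the list repeatedly supplies a hypothesis that stays correct for a long time.

**Definition 10 (Strong measure zero).** Two deterministic environments *agree to depth $t$* if they respond identically to every action after every history of fewer than $t$ steps. A class $\mathcal M$ has *strong measure zero* if, for every sequence $(t_k)$ of natural numbers, there are environments $\nu_k$ such that each $\mu\in\mathcal M$ agrees with some $\nu_k$ to depth $t_k$.

For $\mathcal M_X$, this is the classical notion for the set $X\subseteq\{0,1\}^{\mathbb N}$. *Borel's conjecture* states that all such sets are countable (Borel, 1919). It fails under the continuum hypothesis (Sierpiński, 1928) and is consistent with ZFC (Laver, 1976).

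**Theorem 11 (Optimism without countability).** *Suppose $\varepsilon>0$ or $\gamma=0$. Let $\mathcal M$ be a nonempty class of deterministic environments with strong measure zero. For every budget $N$, there is a hypothesis generating function whose optimistic agent meets $N$ throughout $\mathcal M$. It uses only hypotheses from $\mathcal M$ and obeys Epicurus' principle.*

*Proof.* Choose an integer $H\ge1$ with $\gamma^H/(1-\gamma)\le\varepsilon/2$. Choose times $0=s_0<s_1<\cdots$ with
$$N(s_{k+1})\ge s_k+(k+2)H.$$
Split the indices into infinitely many infinite sets, and apply Definition 10 to the depths $s_{k+1}$ on each. This gives $\nu_0,\nu_1,\dots$ such that each $\mu\in\mathcal M$ agrees with $\nu_k$ to depth $s_{k+1}$ for infinitely many $k$. We may take $\nu_k\in\mathcal M$: replace it by a member agreeing with it to that depth if there is one, and by any member otherwise. Set
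$$g(h_t)=\{\nu_k:s_k\le t,\ \nu_k\text{ is consistent with }h_t\}.$$

Fix $\mu$ and an index $k$ at which the agreement holds. Consider $i$ with $s_k\le i\le s_{k+1}-H$ such that no member of $g(h_i)$ is contradicted in steps $i+1,\dots,i+H$. The agent uses the same class in all these steps, and that class contains $\nu_k$.

We apply the time-consistency argument of Sunehag and Hutter (2012). Let $U_j=\max_{\nu\in g(h_i)}V_\nu^*(h_j)$. For $i\le j<i+H$, the optimistic hypothesis predicts the next step correctly, so $U_j\le r_{j+1}+\gamma U_{j+1}$. Thus
$$V_\mu^\pi(h_i)\ge U_i-\frac\varepsilon2\ge V^*_{\nu_k}(h_i)-\frac\varepsilon2\ge V_\mu^*(h_i)-\varepsilon.$$
The last inequality holds because $\mu$ and $\nu_k$ agree for the next $H$ steps under all actions. Hence $i$ is not an error.

The other indices below $s_{k+1}$ comprise the first $s_k$, fewer than $H$ at the end, and at most $H$ for each of the $k+1$ hypotheses that can be contradicted. Therefore $m_{s_{k+1}}\le N(s_{k+1})$. This holds for infinitely many $k$. □

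For bit prediction this condition cannot be weakened. The next result is an analogue, for error counts, of the description of strong measure zero by martingales in Higuchi and Kihara (2014).

**Theorem 12.** *Suppose $\varepsilon<1$, and that $\varepsilon>0$ or $\gamma=0$. The class $\mathcal M_X$ is budget learnable by deterministic agents if and only if $X$ has strong measure zero. Consequently, Borel's conjecture holds if and only if every such budget learnable class is countably bounded.*

*Proof.* Sufficiency is Theorem 11. For necessity, fix depths $(t_k)$. Starting from $u_0=0$, let $I_j$ be the next batch of $2^{u_j}$ indices. Choose $u_{j+1}>u_j$ with $u_{j+1}\ge t_k$ for all $k\in I_j$. Put $N(t)=\lfloor j/2\rfloor$ for $u_j\le t<u_{j+1}$, and let $\pi$ meet $N$ throughout $\mathcal M_X$.

For each binary string of length $u_j$, run $\pi$ against that string. Then extend the string forever by $\pi$'s own guesses, paying reward 1 each time. Assign the resulting $2^{u_j}$ sequences to the indices in $I_j$.

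Let $x\in X$. If $\pi$ guessed wrongly in every block $(u_j,u_{j+1}]$ with $j\ge j_0$, we would have $m_t\ge j-j_0$ for $u_j\le t<u_{j+1}$. This exceeds $N(t)$ for all large $t$, contrary to the choice of $\pi$. So some block $(u_j,u_{j+1}]$ has no wrong guess. The sequence assigned to $x_1\dots x_{u_j}$, with index $k\in I_j$, then agrees with $x$ to depth $u_{j+1}\ge t_k$.

The last assertion follows from Example 4. □

Under the continuum hypothesis, the guarantee at all large times also extends beyond countably bounded classes.

**Example 13.** Assume the continuum hypothesis, and let $\gamma=0$ and $\varepsilon<1$. Enumerate the budgets as $(N_\alpha)_{\alpha<\omega_1}$. Choose distinct sequences $x^\alpha$ such that, for every $\xi\le\alpha$, the number of ones among the first $t$ bits of $x^\alpha$ is eventually at most $N_\xi(t)/2$. This is possible because diagonalization gives an infinite set sparse enough for countably many budgets, and each of its uncountably many subsets is also sparse enough.

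For $N=N_\xi$, list the countably many $x^\alpha$ with $\alpha<\xi$. At step $t$, follow the first consistent sequence among the first $\lfloor N(t)/2\rfloor$ on the list, and guess 0 if there is none. A listed sequence causes finitely many errors. On any other $x^\alpha$, each error either refutes an admitted sequence or occurs at a one of $x^\alpha$. Hence $m_t\le N(t)$ for all large $t$, in every member of this uncountable prediction class.

### A Model in Which the Lower Bound Is Universal

We now remove analyticity from Theorem 6 in a model of ZFC. We adapt Laver's proof of the consistency of Borel's conjecture, replacing its points by the sets $F(\pi,k)$.

A condition of Laver forcing $\mathbb L$ is a tree of strictly increasing finite sequences of natural numbers. It has a stem comparable with every node, and every node extending the stem has infinitely many immediate successors. The forcing adds an increasing function $\ell$ that eventually dominates every ground model function. *Laver's model* is obtained from a model of the continuum hypothesis by a countable support iteration of $\mathbb L$ of length $\omega_2$. Write $\mathbf V_\alpha$ for the intermediate models. We use three standard facts (Laver, 1976; Bartoszyński and Judah, 1995; Blass, 2010).

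1. **Pure decision.** If a tree forces a name to lie in a given finite set, some stronger tree with the same stem decides its value.
2. **Laver property.** For $\alpha<\omega_2$, the final model is an extension of $\mathbf V_\alpha$ by a forcing $\mathbb L*\dot{\mathbb Q}$ with the following property. Let $(E_k)\in\mathbf V_\alpha[\ell]$ be a sequence of finite sets, and let $y\in\prod_kE_k$ lie in the final model. Then there is $(S_k)\in\mathbf V_\alpha[\ell]$ with $y(k)\in S_k\subseteq E_k$ and $|S_k|\le2^k$.
3. **Reflection.** For every function from reals to reals in the final model, there are arbitrarily large $\alpha<\omega_2$ such that its restriction to the reals of $\mathbf V_\alpha$ belongs to $\mathbf V_\alpha$.

**Theorem 14.** *In Laver's model, every budget learnable class of possibly stochastic environments is countably bounded. This holds for both choices of $\Pi$ and all permitted $\gamma,\varepsilon,\delta$.*

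*Proof.* Suppose $\mathcal M$ is not countably bounded. Choose a function assigning to each sequence $(\pi_i)$ of agents a member of $\mathcal M\setminus\bigcup_{i,k}F(\pi_i,k)$. Its arguments and values are coded by reals. By reflection, its restriction belongs to some $\mathbf V_\alpha$ that also contains the parameters of the problem. Let $\mathcal B\subseteq\mathcal M$ be the range of this restriction. Membership in $F(\pi,k)$ is absolute, so $\mathcal B$ is not countably bounded in $\mathbf V_\alpha$.

Work over $\mathbf V_\alpha$, and let $\ell$ be the next Laver real. Define $N(t)=k$ for $\ell(k)\le t<\ell(k+1)$, and $N(t)=0$ earlier. Fix a name $\dot\pi$ for an agent and a condition $(T,\dot q)$. We will find $\mu\in\mathcal B$ and a stronger condition forcing
$$(\mu,\dot\pi)\in W_{\ell(k),k}\quad\text{for all large }k.\tag{3}$$
By monotonicity, (3) implies that $\dot\pi$ does not meet $N$ in $\mu$. Density then proves the theorem.

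*Finitely many approximations.* Fix a metric $d$ on $\Pi$ and finite $2^{-j}$-nets $D_j$. For each $k$, some member of $D_{\ell(k)}$ is within $2^{-\ell(k)}$ of $\dot\pi$. By the Laver property, after strengthening $(T,\dot q)$ there are $\mathbb L$-names $\dot y_{k,i}\in D_{\ell(k)}$, for $i<2^k$, such that
$$(T,\dot q)\Vdash\ \forall k\ \exists i<2^k:\ d(\dot\pi,\dot y_{k,i})\le2^{-\ell(k)}.\tag{4}$$

Let $\sigma\in T$ extend the stem and have length $k$. Below a successor $\sigma^\frown j$, the tuple $(\dot y_{k,i})_{i<2^k}$ lies in the finite set $D_j^{2^k}$. By pure decision, shrink the subtree with stem $\sigma^\frown j$ so that it decides the tuple to be $(y_i^{\sigma,j})_{i<2^k}$. Do this level by level. Stage $k$ removes no nodes of length at most $k+1$, so the intersection of the resulting trees is a condition.

*Countably many limits.* The space $\Pi^{2^k}$ is compact. Working upward from the stem, thin the successors of each $\sigma$ to an infinite set along which $y_i^{\sigma,j}$ converges to an agent $y_i^\sigma$, for all $i<2^{|\sigma|}$. These limits form a countable family in $\mathbf V_\alpha$. Choose
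$$\mu\in\mathcal B\setminus\bigcup_{\sigma,i}F(y_i^\sigma,|\sigma|).$$

*Pruning.* Fix $\sigma$ of length $k$. By Lemma 2, there are $t_\sigma$ and $\eta_\sigma>0$ such that $(\mu,\pi)\in W_{t_\sigma,k}$ whenever $d(\pi,y_i^\sigma)<\eta_\sigma$ for some $i<2^k$. This inclusion of open sets persists in the extension. All but finitely many successors $\sigma^\frown j$ satisfy
$$j\ge t_\sigma,\qquad d(y_i^{\sigma,j},y_i^\sigma)+2^{-j}<\eta_\sigma\quad\text{for all }i<2^k.$$
Working upward from the stem, discard the others. The resulting tree $T'$ is a condition. By (4), $(T',\dot q)$ forces $(\mu,\dot\pi)\in W_{\ell(k),k}$ for every $k$ at least the length of the stem. This is (3). □

**Corollary 15 (The converse is undecidable).** *Consider deterministic agents with $\mathcal A=\mathcal R=\{0,1\}$. Suppose $\varepsilon<1$, and that $\varepsilon>0$ or $\gamma=0$. The statement that every budget learnable class is countably bounded implies Borel's conjecture and is independent of ZFC.*

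*Proof.* It implies Borel's conjecture by Theorem 12, so it fails under the continuum hypothesis. It holds in Laver's model by Theorem 14. □

For $\gamma=0$, Example 13 and Theorem 14 give the same independence when budgets must be respected at all large times.

## An Explicit Class

The counterexamples above cannot be analytic. One might therefore expect that set theory has no bearing on whether a simply defined class is learnable. This is true for $F_\sigma$ classes, meaning countable unions of closed classes, in the sense that forcing cannot change the answer. It already fails for $G_\delta$ classes, meaning countable intersections of open classes. In this section, agents and environments are deterministic and $\gamma=0$.

An *online agent* is told $N(t)$ just before step $t$ and knows nothing of its later values. The agent of the budget theorem has this form. The game used next is in the spirit of Galvin et al. (2017) and Bousquet et al. (2021).

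**Theorem 16.** *An $F_\sigma$ class of deterministic environments is budget learnable by deterministic agents at $\gamma=0$ if and only if a single online agent meets every budget throughout the class. For a class given by an $F_\sigma$ code, this property is unchanged by forcing.*

*Proof.* In round $t$ of a game, an adversary announces a natural number $N(t)\ge N(t-1)$, the agent chooses an action, and the adversary chooses an observation and a reward. The adversary wins if $N(t)\to\infty$ and some $\mu\in\mathcal M$ consistent with the play has $m_t>N(t)$ for all large $t$.

Write $\mathcal M=\bigcup_i\mathcal K_i$ with each $\mathcal K_i$ compact. Since $\gamma=0$, the count $m_t$ depends only on finitely many moves and finitely many values of $\mu$. For fixed $i$ and $t_0$, consider the pairs consisting of a play and a consistent $\mu\in\mathcal K_i$ with $m_t>N(t)$ for all $t\ge t_0$. They form a closed set, whose projection to plays is closed by compactness. The winning condition is therefore Borel, so one player has a winning strategy (Martin, 1975).

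A winning strategy for the agent is the required online agent. Suppose instead that the adversary has one. Against each action sequence $p$, it announces a budget $N_p$, and $N_p(t)$ depends on finitely many actions. For each $k$, the open sets $\{p:N_p(t)\ge k\}$ increase with $t$ and cover the compact space $\mathcal A^{\mathbb N}$. Hence $N(t)=\min_pN_p(t)$ is a budget. Playing any agent against the strategy yields $\mu\in\mathcal M$ with $m_t>N_p(t)\ge N(t)$ for all large $t$. Thus $\mathcal M$ is not budget learnable.

The existence of a winning strategy for the agent is a $\Sigma^1_2$ statement about the code and the parameters. Such statements are unchanged by forcing, by Shoenfield's theorem (Jech, 2003). □

For the construction we use two standard facts (Jech, 2003). First, the binary sequences in Gödel's constructible universe form a $\Sigma^1_2$ set without parameters. So there is a parameter-free $\Pi^1_1$ set $P$ such that
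$$x\text{ is constructible and has infinitely many ones}\iff\exists y:\ x\oplus y\in P,$$
where $\oplus$ interleaves binary sequences. Second, the complement of $P$ is the projection of a parameter-free $G_\delta$ set $D$ of pairs of binary sequences:
$$p\notin P\iff\exists w:\ (p,w)\in D.$$
With the environments of Example 5, and the constant sequences $\mathbf 0$ and $\mathbf 1$, define
$$\mathcal M^*=\{\nu_{x\oplus y,\,x,\,\mathbf 0}:x,y\in\{0,1\}^{\mathbb N}\}\ \cup\ \{\nu_{p,\mathbf 1,w}:(p,w)\in D\}.$$
In this class, the agent's actions set its own schedule $x$ of errors. They must also supply a certificate $y$ that the schedule is infinite and constructible.

**Theorem 17.** *The class $\mathcal M^*$ is $G_\delta$. For $\gamma=0$ and $\varepsilon<1$, it is budget learnable by deterministic agents if and only if no function $\mathbb N\to\mathbb N$ eventually dominates every constructible function. This property is independent of ZFC.*

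*Proof.* The map $(p,x,w)\mapsto\nu_{p,x,w}$ is continuous. It is injective, because the observations identify $p$, the rewards on departure identify $x$, and the later observations identify $w$. Its domain is compact, so it is a homeomorphism onto a closed set. Thus $\mathcal M^*$ is the union of a closed set and a $G_\delta$ set, and is $G_\delta$.

Suppose $b$ eventually dominates every constructible function. We may take $b$ strictly increasing, with $b(k)\ge k$. Put $N(t)=k-1$ for $b(k)\le t<b(k+1)$ and $k\ge1$, and $N(t)=0$ earlier. Then $N(t)<t$ for $t\ge1$. Consider any agent $\pi$.

- If $p(\pi)\notin P$, choose $w$ with $(p(\pi),w)\in D$. By (1), $m_t=t$ in $\nu_{p(\pi),\mathbf 1,w}$.
- If $p(\pi)=x\oplus y\in P$, the position of the $k$th one of $x$ is a constructible function of $k$, and so is eventually at most $b(k)$. By (1), $m_t>N(t)$ for all large $t$ in $\nu_{x\oplus y,x,\mathbf 0}$.

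So no agent meets $N$ throughout $\mathcal M^*$.

Conversely, suppose there is no dominating function, and let $N$ be a budget. Put $b(k)=\min\{t:N(t)\ge k\}$. Some strictly increasing positive constructible function $f$ satisfies $f(k)>b(k)$ infinitely often. Let $x$ have its ones at $f(1),f(2),\dots$. For each such $k\ge1$,
$$x_1+\dots+x_{b(k)}<k\le N(b(k)).$$
Choose $y$ with $p=x\oplus y\in P$, and let the agent play $p$. The only member of $\mathcal M^*$ with path $p$ is $\nu_{p,x,\mathbf 0}$. The agent meets $N$ there by (1), since $b(k)\to\infty$. In every other member it makes finitely many errors.

If every set is constructible, there is no dominating function. In Laver's model, the first Laver real is one. This proves independence. □

For any single budget $N$, the existence of an agent meeting $N$ throughout $\mathcal M^*$ is $\Sigma^1_2$ in $N$, and forcing cannot change it. The dependence on the model comes from requiring success for every budget.

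## Conclusions

For analytic classes over finite alphabets, meeting every budget requires a countable decomposition into classes with finite error bounds. In deterministic contextual problems with predicted rewards, that decomposition becomes a list of laws on which optimism succeeds. Whether the decomposition is necessary for arbitrary classes is independent of ZFC. For deterministic bit prediction, the statement that it is necessary is exactly Borel's conjecture. We leave open whether Borel's conjecture alone implies the converse for all interactive classes.
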